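# Best Response Bidding for Efficient Nash Equilibrium: A Sharp Lerner Index Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

The subsidy and tax mechanism of Lin, Wang and You makes the Nash equilibrium of linear supply function bidding efficient. We ask whether best-responding firms can be led to this equilibrium by a market that controls only who bids next. For strictly convex, continuously differentiable costs with at least two active firms, the threshold is set by the mechanism's modified Lerner index. If no index exceeds one, some order of bidding comes arbitrarily close to the equilibrium from any initial bids. For every vector of market shares with a larger index, there are costs and an open set of initial bids for which no order does. Under a local regularity assumption, we also give an exact linear stability test for round-robin bidding, and we show that below the threshold, round robin with rarely skipped turns converges almost surely from every start. Plain round robin and uniformly random order can both fail there.

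## 1. Introduction

An efficient equilibrium benefits a market only if its participants can find it. Lin, Wang and You [1] design transfers under which firms bidding linear supply functions have a socially optimal Nash equilibrium. They compute it by round-robin best responses, observe convergence for quadratic costs, and leave a convergence proof open. Separately, they measure market power by a modified Lerner index, which equals $s_i/(1-s_i)$ for a firm with efficient market share $s_i$.

This paper asks a question that precedes the convergence of any particular algorithm: *how much market power can a firm have before no order of bidding leads to the efficient equilibrium?* The difficulty is that a firm with elastic supply lowers its bid when its rivals raise theirs, while a firm with inelastic supply raises it. One firm may do both at different prices.

The known results for aggregative games do not cover this situation. The potential arguments of [2, 3, 4] need all best responses to be monotone in the same direction. [5] proves convergence of random better replies when the slopes share one sign near equilibrium, and gives a counterexample with opposite signs. Mixed signs have been handled by slowing the players down. [6] uses averaging, and [7] uses continuous time or small steps in Tullock contests. [8, Theorem 3.4] proves continuous-time convergence for $n\ge3$ players with equal speeds and slopes in $[-1,\frac{2}{n-2}-\delta]$. For undamped best responses in lottery contests, [9] proves convergence with identical players and exhibits cycles otherwise. Local stability is studied for an asymmetric duopoly in [10] and for asynchronous moves in symmetric games in [11].

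We treat undamped best responses of any number of heterogeneous firms and make three contributions.

*1.* For strictly convex costs, the equilibrium can be approached from all initial bids if each firm has index at most one or a cost of at most cubic growth. Neither constant can be increased.

*2.* At a regular equilibrium, round robin is linearly stable exactly when $\prod_i(1-2\kappa_i)>-1$, where $\kappa_i$ is determined by firm $i$'s share and supply elasticity. Combining the two results gives a cost-independent schedule that converges almost surely under the conditions of the first.

*3.* With all indices below one, the algorithm of [1] can enter an attracting cycle, and uniformly random order can converge with probability zero. In particular, the convergence left open in [1] fails for general convex costs.

Section 2 sets up the market. Section 3 determines when the equilibrium is reachable, and Section 4 gives the algorithm. Section 5 presents case studies, and Section 6 concludes.

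## 2. Preliminaries

### 2.1 System Model

There are $n\ge2$ firms and an inelastic demand $d>0$. Firm $i$ bids $b_i\ge0$. Given $B=(b_1,\dots,b_n)$, the price is $p=d/\sum_jb_j$ and the dispatch is $q_i=b_ip$. Write $z_i=\sum_{j\ne i}b_j$. Under the mechanism of [1], with tuning constant $\phi$, firm $i$ earns

$$\pi_i^\dagger=pq_i-C_i(q_i)+\frac{q_i^2-\phi d^2}{2z_i}.$$

**Assumption 1.** Each cost $C_i$ is continuously differentiable, strictly increasing and strictly convex on $[0,d]$. At the dispatch $q^*$ that minimizes social cost, at least two firms are *active*, meaning $q_i^*>0$.

The other firms are called *idle*.

### 2.2 Efficient Nash Equilibrium

For $z_i>0$, differentiation gives

$$\frac{\partial\pi_i^\dagger}{\partial b_i}=\frac{d\,z_i}{(z_i+b_i)^2}\bigl(p-C_i'(q_i)\bigr).\tag{1}$$

As shown in [1], the equilibrium conditions are therefore the optimality conditions for social cost. Under Assumption 1 the equilibrium $B^*$ is unique, with $b_i^*=q_i^*/p^*$, where $p^*$ is the common marginal cost of the active firms. The shares and modified Lerner indices are

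$$s_i=\frac{q_i^*}{d},\qquad L_i=\frac{s_i}{1-s_i}=\frac{b_i^*}{z_i^*}.$$

Throughout, $x=B-B^*$ denotes the deviation from equilibrium.

**Definition 2.1.** Firm $i$ is *moderate* if $L_i\le1$, or if $C_i'(q)/q^2$ is nonincreasing on $(0,d]$.

The second condition is what we mean by cubic growth. It holds for polynomial costs of degree at most three with nonnegative coefficients.

### 2.3 Best Responses

Let $S_i(p)$ maximize $pq-C_i(q)$ over $[0,d]$. This function is continuous and nondecreasing, and it is strictly increasing wherever $0<S_i<d$. The last factor of (1) decreases strictly in $b_i$. Hence the best response to $z_i=z>0$ is unique and given by

$$R_i(z)=\frac{S_i(p)}{p},\qquad\text{where}\quad z=\frac{d-S_i(p)}{p}.\tag{2}$$

The second equation defines a decreasing homeomorphism from $p\in(0,C_i'(d)]$ to $z\in[0,\infty)$. No best response exists at $z=0$, and there we adopt the limiting bid $R_i(0)=d/C_i'(d)$.

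A *move* of firm $i$ replaces $b_i$ by $R_i(z_i)$. For $z\neq z_i^*$, define the secant slope

$$a_i(z)=\frac{R_i(z)-b_i^*}{z-z_i^*}.$$

**Proposition 2.2.** *Under Assumption 1:*

*(a) Moves are continuous and preserve the cube $[0,M]^n$ for all large $M$.*

*(b) $-1<a_i(z)\le L_i$, and the upper bound is strict for an active firm.*

*(c) A moderate firm has $a_i(z)<1$.*

*Proof:* By (2), $R_i$ is continuous, and $R_i(z)/z=S_i(p)/(d-S_i(p))$ is nonincreasing in $z$ with limit zero. Thus $R_i(z)\le c+z/n$ for some $c$, and (a) holds for $M\ge nc$.

The ratio $R_i(z)/z$ equals $L_i$ at $z_i^*$, and for an active firm it decreases strictly there. This gives the upper bound in (b). The lower bound holds because $z+R_i(z)=d/p$ increases strictly in $z$.

If $L_i\le1$, then (c) follows from (b). Otherwise, put $q=S_i(p)$. It suffices to show that $R_i(z)-z=(2q-d)/p$ increases strictly in $p$. This is immediate while $q\le d/2$. For $q\ge d/2$, write it as

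$$\frac{2q-d}{q^2}\cdot\frac{q^2}{C_i'(q)}.$$

The first factor is nonnegative and strictly increasing on $[d/2,d]$. The second is positive and nondecreasing. $\square$

## 3. Reachable Nash Equilibrium

Call $B^*$ *reachable* from $B$ if, for every $\varepsilon>0$, a finite sequence of moves leads from $B$ to within $\varepsilon$ of $B^*$. Reachability from all $B$ is the continuous analogue of weak acyclicity [12].

### 3.1 Markets of Moderate Firms

**Theorem 3.1.** *Under Assumption 1, if every firm is moderate, then $B^*$ is reachable from all initial bids.*

The proof freezes one firm and applies induction to the rest, a device used for finite games in [13]. The following lemma supplies the induction hypothesis. In it, $u$ represents the total deviation of the frozen firms.

**Lemma 3.2.** *Let $G$ be a finite nonempty set and $u\in\mathbb R$. Let $t_j\in[0,\frac12)$, $j\in G$, satisfy $t_0:=1-\sum_{j\in G}t_j>0$. Let $K\subset\mathbb R^G$ be nonempty and compact. Suppose that for each $x\in K$ and $j\in G$, there is $a\in(-1,\frac{t_j}{1-t_j}]$ such that replacing $x_j$ by $a(u+\sum_{l\ne j}x_l)$ gives a point of $K$.*

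*If $u\ge0$, then $K$ contains a point with*

$$u+\sum_{j\in G}x_j\ge0,\qquad x_j\le\frac{t_j}{t_0}u\quad\text{for all }j\in G.\tag{3}$$

*If $u\le0$, it contains a point satisfying the reversed inequalities.*

*Proof:* We use induction on $|G|$. By changing signs, it suffices to treat $u\ge0$. For $|G|=1$, one replacement gives (3).

Let $|G|=m+1\ge2$, and set

$$\rho=u/t_0,\qquad w_j=t_0+t_j,\qquad y_j=u+x_j.$$

Given $x\in K$ and $j$, apply the induction hypothesis to the points of $K$ with that value of $x_j$, using $(G\setminus\{j\},y_j,w_j)$ in place of $(G,u,t_0)$. If $y_j\ge0$, we obtain $x'\in K$ with $x_j'=x_j$ and

$$y_j+\sum_{l\ne j}x_l'\ge0,\qquad x_l'\le\frac{t_l}{w_j}y_j\quad(l\ne j).\tag{4}$$

If $y_j\le0$, we obtain the reversed inequalities.

If $0\le y_j\le\rho w_j$ at some point of $K$, then $x_j\le\rho t_j$ there, and (4) implies (3). Suppose, for a contradiction, that every value of every $y_j$ on $K$ is either *high* ($y_j>\rho w_j$) or *low* ($y_j<0$).

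Let $\alpha_j$ be the least high value of $y_j$, and let $\beta_j$ be the least absolute value of a low one. Set these to $\infty$ if there is no such value. By compactness, the finite ones are attained and positive.

Suppose some $\alpha_j$ is finite, and choose $j$ to minimize $r=\alpha_j/w_j$. Then $r>\rho$. Apply (4) at a point with $y_j=\alpha_j$. For $l\ne j$,

$$y_l'\le\rho t_0+rt_l<rw_l\le\alpha_l.$$

So all these values are low, and the first inequality of (4) gives

$$\alpha_j\ge\sum_{l\ne j}(\beta_l+u).\tag{5}$$

Similarly, suppose some $\beta_k$ is finite, and choose $k$ to minimize $r'=\beta_k/w_k$. Apply the reverse of (4) at a point with $y_k=-\beta_k$. For $l\ne k$,

$$y_l'\ge u-r't_l>-r'w_l\ge-\beta_l.$$

So all these values are high, and

$$\beta_k\ge\sum_{l\ne k}(\alpha_l-u).\tag{6}$$

At least one of the two suppositions holds, and each implies the other. Hence all $\alpha_l,\beta_l$ are finite. Adding (5) and (6) gives

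$$\alpha_j+\beta_k\ge\sum_{l\ne k}\alpha_l+\sum_{l\ne j}\beta_l.\tag{7}$$

(a) *The case $m\ge2$.* If $j\ne k$, the right side of (7) contains $\alpha_j$, $\beta_k$ and further positive terms, which is impossible. If $j=k$, the left side is $(r+r')w_j$ and the right side is at least $(r+r')\sum_{l\ne j}w_l$. This is also impossible, since

$$\sum_{l\ne j}w_l-w_j=(m-2)t_0+1-2t_j>0.$$

(b) *The case $m=1$.* Write $G=\{j,l\}$. The points used for (5) and (6) now come from a single replacement with $a>-1$, so both inequalities are strict. If $k=l$, they contradict each other. If $k=j$, they read

$$\alpha_j>\beta_l+u,\qquad\beta_j>\alpha_l-u.$$

Replace $x_j$ at a point with $y_l=\alpha_l$. Since $|a|<1$, the new $y_j$ lies in $(u-\alpha_l,u+\alpha_l)$. It exceeds $-\beta_j$, so it is high, and $\alpha_j<u+\alpha_l$.

Next replace $x_j$ at a point with $y_l=-\beta_l$. The new $y_j$ lies in $(u-\beta_l,u+\beta_l)$. It is below $\alpha_j$, so it is low, and $\beta_j<\beta_l-u$.

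Thus $\alpha_j+\beta_j<\alpha_l+\beta_l$, contradicting (7). $\square$

*Proof of Theorem 3.1:* Let $K_0$ be the closure of the set of deviations obtainable from the initial bids by finitely many moves. By Proposition 2.2(a), it is compact and invariant under all moves. We must show that $0\in K_0$.

Choose a point of $K_0$ with as many zero coordinates as possible. Let $G$ index its nonzero coordinates, and suppose $G\ne\emptyset$. Let $K$ consist of the points of $K_0$ that vanish outside $G$. This set is compact and invariant under moves of firms in $G$.

By maximality, $x_j\ne0$ throughout $K$ for every $j\in G$. Also $\sum_{l\ne j}x_l\ne0$ on $K$, since otherwise a move of $j$ would make $x_j$ zero. So $a_j$ is continuous on $K$, and we can define $t_j$ by

$$\frac{t_j}{1-t_j}=\max\Bigl\{0,\max_Ka_j\Bigr\}.$$

Proposition 2.2 gives $t_j<\frac12$ and $t_j\le s_j$, the latter strictly if $s_j>0$. Hence $\sum_{j\in G}t_j<1$.

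Lemma 3.2 with $u=0$ now gives a point of $K$ whose coordinates are nonpositive and have nonnegative sum. That point is $0$, a contradiction. $\square$

### 3.2 Can the Threshold Be Raised?

Call a market *trapped* if, from a nonempty open set of initial bids, all sequences of moves stay a fixed positive distance from $B^*$.

**Theorem 3.3.** *(a) Every share vector with at least two positive entries and $\max_iL_i>1$ is the efficient share vector of a trapped market with polynomial costs satisfying Assumption 1.*

*(b) For every real $m>2$, there is a trapped duopoly with $C_1'(q)$ proportional to $q^m$ and $C_2$ quadratic.*

*Proof:* Take $d=1$ and arrange that $\kappa_1:=s_1(1-1/m)>\frac12$. In (a), label the firms so that $s_1>\frac12$ and choose a large integer $m$. In (b), choose $s_1$ close to one. Let $s_2>0$ and $A>s_2$, and set

$$C_1'(q)=(q/s_1)^m,\qquad C_2'(q)=1+(q-s_2)/A.$$

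For $j\ge3$, set $C_j'(q)=q/s_j$ if $s_j>0$, and $C_j'(q)=s_1^{-m}+q$ otherwise. Then $p^*=1$ and $B^*=s$.

By (2), $R_1$ is increasing and at least $s_1^m$, while $R_2$ is nonincreasing. Every firm $j\ge3$ responds with $s_j$ whenever $b_1\ge s_1^m$. The slopes of $R_1$ and $R_2$ at equilibrium are

$$\sigma_1=\frac{\kappa_1}{1-\kappa_1}>1,\qquad\sigma_2=-\frac{A-s_2}{1+A-s_2}.$$

Choose $A$ large enough that some $\theta$ satisfies $1/|\sigma_2|<\theta<\sigma_1$. For small $r>0$ and much smaller $\varepsilon>0$, differentiability and monotonicity give

$$|z-z_1^*|>r-\varepsilon\ \Longrightarrow\ |R_1(z)-s_1|>\theta r,$$

$$|z-z_2^*|>\theta r-\varepsilon\ \Longrightarrow\ |R_2(z)-s_2|>r.$$

Every move therefore preserves the set

$$\Bigl\{B:\ b_1\ge s_1^m,\ |x_1|>\theta r,\ |x_2|>r,\ \sum_{j\ge3}|x_j|<\varepsilon\Bigr\}.$$

This set has nonempty interior and is bounded away from $B^*$. $\square$

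## 4. Implementation

The order supplied by Theorem 3.1 depends on private costs. We now remove this dependence, under a local condition that the markets in Theorem 3.3 also satisfy.

**Assumption 2.** For each active firm, $C_i$ is twice continuously differentiable near $q_i^*$, with $C_i''(q_i^*)>0$. Each idle firm has $C_i'(0)>p^*$.

### 4.1 Round-Robin Bidding

For an active firm, define the supply elasticity $\eta_i$ and the coefficient $\kappa_i$ by

$$\eta_i=\frac{p^*}{q_i^*C_i''(q_i^*)},\qquad\kappa_i=s_i(1-\eta_i).$$

Set $\kappa_i=0$ for an idle firm. Then

$$\sum_i\max\{\kappa_i,0\}<1.\tag{8}$$

**Theorem 4.1.** *Under Assumptions 1 and 2, let $J$ be the Jacobian at $B^*$ of a round in which each firm moves once, in any fixed order. Its spectral radius is less than one if and only if*

$$\Gamma:=\prod_i(1-2\kappa_i)>-1.$$

*If $\Gamma<-1$, then $J$ has a real eigenvalue below $-1$.*

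*Proof:* Label the firms in their order of moving. If $T$ is the total bid just after firm $i$ moves, its bid is $TS_i(d/T)/d$. At equilibrium, the derivative of this expression in $T$ is $\kappa_i<1$. So $R_i$ is continuously differentiable near $z_i^*$, with slope $\kappa_i/(1-\kappa_i)$ there.

Let $Jv=\lambda v$ with $\lambda\ne0$ and $v\neq0$. Put $X_i=\lambda\sum_{j\le i}v_j+\sum_{j>i}v_j$. Then

$$\lambda v_i=\kappa_iX_i,\qquad X_{i-1}=\bigl(1-\kappa_i(1-1/\lambda)\bigr)X_i,\qquad X_n=\lambda X_0.$$

In particular, $X_n\ne0$. If $\lambda=1$, summing the first equations gives $\sum_i\kappa_i=1$, contrary to (8). Otherwise, $w=\lambda/(\lambda-1)$ satisfies

$$\prod_i\Bigl(1-\frac{\kappa_i}{w}\Bigr)=1-\frac1w.\tag{9}$$

Conversely, a solution $w\notin\{0,1\}$ yields an eigenvector: take $X_n=1$, use the recursion, and set $v_i=(X_i-X_{i-1})/(\lambda-1)$. Since $|\lambda|\ge1$ is equivalent to $\operatorname{Re}w\ge\frac12$, it remains to solve (9) in that half-plane.

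(a) *Nonreal solutions.* By conjugation, assume $w=\alpha+\mathrm i\beta$ with $\alpha\ge\frac12$ and $\beta>0$. For real $t$, write

$$\frac1{w-t}=Q(t)-\mathrm iP(t),\qquad P(t)=\frac{\beta}{|w-t|^2},\quad Q(t)=\frac{\alpha-t}{|w-t|^2}.$$

Define

$$I(g)=\int_0^1g-\sum_{\kappa_i>0}\int_0^{\kappa_i}g+\sum_{\kappa_i<0}\int_{\kappa_i}^0g.$$

Because $1-\kappa/w=\exp\bigl(-\int_0^\kappa\frac{\mathrm dt}{w-t}\bigr)$, equation (9) requires $I(Q)=0$ and $I(P)\in2\pi\mathbb Z$.

The function $P$ is symmetric about $\alpha\ge\frac12$ and decreases away from it. Among subintervals of $[0,1]$ of length $\kappa$, the interval $[0,\kappa]$ therefore has the least $P$-integral. By (8), intervals whose lengths are the positive $\kappa_i$ fit disjointly in $[0,1]$ without filling it. Hence $I(P)>0$, and so $I(P)\ge2\pi$. As $\int_0^1P<\pi$, this forces

$$\sum_{\kappa_i<0}\int_{\kappa_i}^0P>\pi.$$

Now $Q\ge P/(2\beta)$ on $(-\infty,0]$, and $Q\le1/(2\beta)$ everywhere. Also $\int_0^1Q=\log|w/(w-1)|\ge0$. Together with (8), these give

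$$I(Q)\ge\frac{\pi-1}{2\beta}>0.$$

So there is no nonreal solution.

(b) *Real solutions.* For $w>1$, the left side of (9) is at least $1-\sum_{\kappa_i>0}\kappa_i/w$, which exceeds the right side.

For $\frac12\le w<1$, the right side is negative, so some $\kappa_i$ must exceed $w$. If all $\kappa_i\le\frac12$, there is no solution and $\Gamma\ge0$, as claimed.

Otherwise exactly one coefficient, say $\kappa_h$, exceeds $\frac12$. The solutions are then the points $w\in[\frac12,\kappa_h)$ at which

$$F(w):=\frac{\kappa_h-w}{1-w}\prod_{i\ne h}\Bigl(1-\frac{\kappa_i}{w}\Bigr)=1.$$

On this interval $F>0$, and

$$\frac{F'(w)}{F(w)}=-\frac{1-\kappa_h}{(1-w)(\kappa_h-w)}+\sum_{i\ne h}\frac{\kappa_i}{w(w-\kappa_i)}.$$

The positive $\kappa_i$ with $i\ne h$ sum to less than $1-\kappa_h$. For these, $w-\kappa_i>\kappa_h-w$, and also $w\ge1-w$. Thus $F'<0$, so $F$ decreases from $F(\frac12)=-\Gamma$ to zero.

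A solution therefore exists exactly when $\Gamma\le-1$. If $\Gamma<-1$, it lies in $(\frac12,1)$, which gives $\lambda<-1$. $\square$

**Corollary 4.2.** *Under Assumptions 1 and 2, round robin is locally exponentially stable if every firm is moderate.*

Indeed, a moderate active firm has $s_i\le\frac12$ or $\eta_i\ge\frac12$, so $\kappa_i<\frac12$.

The proof of Theorem 4.1 uses only (8), so it applies to other aggregative games. In Cournot competition with unit-elastic demand, linear costs and all firms active, $\kappa_i=2s_i-1$ and the test becomes $\prod_i(3-4s_i)>-1$. For two firms this recovers the critical cost ratio $3+2\sqrt2$ of [10].

### 4.2 Round Robin with Skipped Turns

We add inertia, a standard device for learning in weakly acyclic games [14], and let it become rare.

**Step 1**: Fix an order of the firms and arbitrary initial bids.

**Step 2**: In round $k=1,2,\dots$, visit the firms in that order. Independently skip each firm with probability $\delta_k=1/\log(k+2)$.

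**Step 3**: A firm that is not skipped best responds to the current bids.

**Theorem 4.3.** *Under Assumptions 1 and 2, suppose every firm is moderate. From any initial bids, the algorithm converges to $B^*$ almost surely, eventually at a geometric rate. The same holds for any constant skip probability in $(0,\bar\delta]$, where $\bar\delta>0$ depends on the market.*

*Proof:* By Corollary 4.2, we can choose a norm, an open ball $U$ about $B^*$, and constants $0<\gamma<1\le H$ with the following properties. From $U$, a full round multiplies $\|x\|$ by at most $\gamma$, and any round multiplies it by at most $H$. Choose $\bar\delta\in(0,1/n)$ with

$$(1-n\bar\delta)\log\gamma+n\bar\delta\log H<0.$$

Consider a random walk from zero whose steps are $\log H$ with probability $n\bar\delta$ and $\log\gamma$ otherwise. With some probability $c>0$, it never becomes positive and tends to $-\infty$ linearly.

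Once $\delta_k\le\bar\delta$, a round is incomplete with probability at most $n\bar\delta$. We can then couple the rounds to the walk so that its steps dominate the changes in $\log\|x\|$ while the bids lie in $U$. Thus each sufficiently late visit to $U$ is followed by geometric convergence with conditional probability at least $c$.

The bids remain in a compact cube. By Theorem 3.1, continuity and compactness, there is $\ell$ such that from each point of the cube, at most $\ell$ moves lead into $U$. Such a sequence can be realized in rounds $k+1,\dots,k+\ell$, with at most one mover per round. Its conditional probability is at least

$$\bigl((1-\delta_1)\delta_{k+\ell}\bigr)^{n\ell}.$$

These bounds have infinite sum over $k=0,\ell,2\ell,\dots$. By the conditional Borel–Cantelli lemma, $U$ is almost surely visited infinitely often.

The conditional probability of geometric convergence is therefore at least $c$ infinitely often. By Lévy's zero–one law, that event has probability one. $\square$

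Theorems 3.3 and 4.3 together identify the threshold.

**Corollary 4.4.** *Fix a share vector with at least two positive entries. The algorithm converges almost surely from all initial bids, in every market with these shares that satisfies Assumptions 1 and 2, if and only if $\max_iL_i\le1$. If $\max_iL_i>1$, no schedule has this guarantee, even one that knows the costs.*

## 5. Case Studies

### 5.1 Impact of Cost Curvature

The three-firm case of [1] has marginal costs $10+0.001q$, $10+0.005q$ and $10+0.005q$, with $d=10{,}000$. Its shares are $(\frac57,\frac17,\frac17)$ and all elasticities equal $2.4$, so $\Gamma=5.88$. Although $L_1=2.5$, every firm is moderate because its cost is quadratic.

With the same shares and elasticities $(\frac18,8,8)$, we get $\kappa=(\frac58,-1,-1)$ and $\Gamma=-\frac94$. The equilibrium is then unstable under round robin.

### 5.2 Impact of Removing the Skips

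**Proposition 5.1.** *There is a four-firm market satisfying Assumptions 1 and 2, with all $L_i<1$, in which plain round robin enters a cycle from an open set of initial bids.*

*Proof:* Let $d=1$. Choose smooth marginal costs with positive derivatives through the following points $(q,C_i'(q))$, with $C_i'(0)>0$.

| Firm | Points |
|---|---|
| 1 | $(0.48,\frac1{123})$, $(\frac{62}{122},\frac1{122})^\circ$, $(\frac{21}{41},\frac1{41})^\circ$ |
| 2 | $(\frac{20}{134},\frac1{134})^\circ$, $(0.27,\frac1{123})$, $(\frac8{29},\frac1{29})^\circ$ |
| 3 | $(0,\frac1{123.5})$, $(0.25,\frac1{123})$, $(\frac{10}{39},\frac1{39})^\circ$ |
| 4 | $(0,\frac1{81.5})$, $(\frac{42}{81},\frac1{81})^\circ$ |

This is possible because both coordinates increase along each row. We may also make $C_i'(q)$ proportional to $q$ near each point marked $\circ$.

The efficient price is $1/123$, and the shares are $(0.48,0.27,0.25,0)$. By (2), two rounds give

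$$(62,20,0,0)\ \to\ (21,8,10,42)\ \to\ (62,20,0,0).$$

The total bids after the eight moves are $41,29,39,81,122,134,124,82$. Each best response is locally constant at the argument used, so all nearby initial bids land on this cycle after one round. $\square$

### 5.3 Impact of Fully Random Order

**Proposition 5.2.** *There is a three-firm market with polynomial costs satisfying Assumptions 1 and 2, with all $L_i<1$, that has the following property. If movers are drawn independently and uniformly, and at least two initial bids differ from their equilibrium values, then the bids converge to $B^*$ with probability zero.*

We use Furstenberg's theorem [15]. Let $Y_1,Y_2,\dots$ be i.i.d. real $2\times2$ matrices with $|\det Y_1|=1$ and $\mathbb E\log\|Y_1\|<\infty$. Suppose the group generated by their support is unbounded and preserves no finite union of lines. Then there is $g>0$ such that, for each $v\ne0$, almost surely $k^{-1}\log\|Y_k\cdots Y_1v\|\to g$.

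*Proof:* First consider the linear moves with slopes $(1,1,-1)$:

$$x_1\leftarrow x_2+x_3,\qquad x_2\leftarrow x_1+x_3,\qquad x_3\leftarrow-x_1-x_2.$$

After a move of $i$, the state lies in a plane $\Pi_i$, which we parameterize by the other two coordinates. In these coordinates, a move of $j$ maps $\Pi_i$ to $\Pi_j$ with determinant $\pm1$. In particular, $\log\|x\|$ has bounded increments on $\Pi\setminus\{0\}$, where $\Pi=\bigcup_i\Pi_i$.

The maps of $\Pi_3$ between successive moves of firm 3 are i.i.d. They have a finite logarithmic moment because the waiting times are geometric. The sequences $1,2,3$ and $2,1,3$ give the matrices

$$-\begin{pmatrix}1&0\\2&1\end{pmatrix},\qquad-\begin{pmatrix}1&2\\0&1\end{pmatrix}.$$

Their powers are unbounded. For each, the only line with a finite orbit is a coordinate axis, and the two axes differ. So Furstenberg's theorem applies. Writing $x(k)$ for the state after $k$ moves, we obtain $k^{-1}\log\|x(k)\|\to g/3$ almost surely from each nonzero point of $\Pi$.

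By bounded convergence, each unit vector of $\Pi$ has a horizon $k$ with

$$\mathbb E\log\frac{\|x(k)\|}{\|x(0)\|}>1.\tag{10}$$

By continuity and compactness, finitely many horizons suffice. Moreover, there is $\varepsilon>0$ such that (10) and the boundedness of increments persist, from any nonzero state just produced by a move, whenever all secant slopes used are within $\varepsilon$ of $(1,1,-1)$.

Now take $d=1$, $s_1=s_2<\frac12$ and $s_3=1-2s_1$, with

$$C_1'(q)=C_2'(q)=(q/s_1)^m,\qquad C_3'(q)=1+(q-s_3)/A.$$

For $s_1$ near $\frac12$ and large integers $m$ and $A$, the slopes at equilibrium are within $\varepsilon/2$ of $(1,1,-1)$. Hence (10) applies after any move that ends in a sufficiently small punctured neighborhood of $B^*$.

Each $R_i$ is monotone with nonzero slope at $z_i^*$, so it equals $b_i^*$ only there. Having at least two nonzero deviations is therefore preserved by every move, and $x$ never vanishes.

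Sample the process at the horizons in (10) while it is in the neighborhood, and after each move otherwise. On the event of convergence, all late increments of the sampled $\log\|x\|$ are bounded and have conditional mean above one. The strong law for bounded martingale differences then forces $\log\|x\|\to+\infty$ almost surely on this event. So the event has probability zero. $\square$

## 6. Conclusion

The modified Lerner index of [1] determines which market shares guarantee that best responses can reach the efficient equilibrium. For strictly convex costs, the guarantee holds exactly when no index exceeds one, that is, when no firm should serve more than half of demand. At a regular equilibrium, round robin with rare skips attains the guarantee without knowledge of costs. The fixed order provides local stability, and the skips provide an escape from distant cycles.

The reachability argument relies on compactness and gives no explicit bound on the time before geometric convergence begins. Obtaining such a bound remains open.
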